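# Limits of Randomized Learning-Augmented Facility Location for Envy Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aziz, Guo, Lam and Zhou (2025) designed strategyproof mechanisms that use a prediction to locate a facility on an interval with small envy ratio. They left lower bounds for randomized mechanisms with predictions as an open problem. We prove that every $\gamma$-consistent and $\beta$-robust mechanism that is strategyproof in expectation satisfies $\frac1{\gamma+1}+\frac1{\beta+1}\le\frac34$. For every $\gamma\in[1,\frac43]$, we construct a $\gamma$-consistent mechanism whose robustness is within $6\%$ of this bound. Under perfect consistency, the optimal robustness lies between $3.101$ and $3.178$. If universal strategyproofness is also required, it is exactly $\frac{12+6\sqrt{15}}{11}\approx3.2034$, which separates the two incentive notions. For the prediction $\frac14$ and $\gamma\le\frac54$, we determine the trade-off exactly.

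## 1 Introduction

A planner must place a facility on an interval to serve agents whose locations are private. Every agent wants the facility nearby and will misreport if this helps. One measure of the fairness of the outcome is the *envy ratio* of Ding et al. [5]: the utility of the best-off agent divided by that of the worst-off agent. The midpoint of the two extreme agents minimizes this ratio, but choosing it is not strategyproof.

Aziz et al. [2] gave the planner a prediction $\hat y$ of the optimal location. A mechanism is then judged by two approximation ratios: its *consistency*, for correct predictions, and its *robustness*, for arbitrary ones. Their deterministic mechanism $\alpha$-BIM is $\alpha$-consistent and $\frac{\alpha}{\alpha-1}$-robust. Their randomized mechanism BAM has guarantees that vary with the bias $|\hat y-\frac12|$. Over all predictions, it is $\frac74$-consistent and $\frac52$-robust.

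They ask for lower bounds on randomized mechanisms with predictions. To our knowledge, the only published bounds that apply are those without predictions. The best of them gives robustness at least $1.12579$ [2], whatever the consistency. In this paper we prove lower bounds on the trade-off itself, and we show that they are tight or nearly tight when the consistency is at most $\frac43$.

### 1.1 Our Results

All results hold for every number of agents $n\ge2$.

1. For universally strategyproof mechanisms, the best robustness compatible with $1$-consistency is exactly $\beta^*=\frac{12+6\sqrt{15}}{11}$. It is attained by the Random Threshold Mechanism (Theorems 3.2 and 3.3).

2. For strategyproofness in expectation, every $\gamma$-consistent mechanism has robustness at least $\frac{\gamma+5}{3\gamma-1}$. For $\gamma=1$ we raise this bound to $3.101$ (Theorem 4.6).

3. For $\gamma\in[1,\frac43]$, the $\gamma$-Veto Mechanism is $\gamma$-consistent and has robustness at most $1.06\cdot\frac{\gamma+5}{3\gamma-1}$ (Theorem 4.2). For $\gamma=1$ it is $\frac34(2+\sqrt5)$-robust, which beats every $1$-consistent universally strategyproof mechanism.

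4. At bias $\frac14$ and for $\gamma\in[1,\frac54]$, the optimal robustness is exactly $\frac3{2\gamma-1}$ under both incentive notions (Theorem 4.7). At this bias BAM is $\frac74$-consistent and $\frac94$-robust, while the best consistency for that robustness is $\frac76$.

5. All mechanisms in [2] ignore the reports. Among such mechanisms, the best robustness under $(1+\varepsilon)$-consistency is $\frac{1+o(1)}{2\varepsilon}$ as $\varepsilon\to0$ (Proposition 4.8). So this approach can improve on $\alpha$-BIM by an asymptotic factor of $2$, and no more.

The table compares the robustness bounds for strategyproofness in expectation.

| Consistency $\gamma$ | $1$ | $1.05$ | $1.1$ | $1.2$ | $4/3$ |
|---|---|---|---|---|---|
| $\alpha$-BIM [2] | $\infty$ | $21$ | $11$ | $6$ | $4$ |
| $\gamma$-Veto Mechanism | $3.178$ | $2.952$ | $2.769$ | $2.489$ | $2.230$ |
| Our lower bound | $3.101$ | $2.857$ | $2.663$ | $2.384$ | $2.111$ |
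| Lower bound of [2] | $1.125$ | $1.125$ | $1.125$ | $1.125$ | $1.125$ |

Three lemmas with longer calculations are proved in the appendix.

### 1.2 Related Work

**Fairness in Facility Location.** Approximate mechanism design without money originates with Procaccia and Tennenholtz [10]. Cai et al. [4] studied additive envy. Ding et al. [5] introduced the envy ratio to this setting and proved that $2$ is the best deterministic ratio without predictions. Aziz et al. [2] placed the randomized ratio between $1.12579$ and $1+2/\sqrt5$.

The randomized lower bounds in [10, 5, 2] move one agent outward and observe that the facility cannot come closer to her old location in expectation. We use this step too. Walsh [11] applied it to the profiles $(\frac13,\frac23)$ and $(\frac13,1)$ for the Gini index, and these profiles also appear in Theorem 4.6. For $\gamma$ near $1$ we need a further incentive constraint, between two profiles on which the prediction is wrong.

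**Mechanisms with Predictions.** Consistency and robustness come from Lykouris and Vassilvitskii [7], and Agrawal et al. [1] brought them to facility location. Balkanski et al. [3] proved randomized trade-offs for the maximum cost. Walsh [12] studied the truncation of extreme predictions for the minimum utility.

**Strategyproof Rules beyond Medians.** Moulin's characterization by phantom medians [9] concerns the domain of all single-peaked preferences. Massó and Moreno de Barreda [8] showed that distance-based preferences admit further, discontinuous rules. Our threshold rules are simple members of their class. The optimality proof for $\alpha$-BIM in [2] goes through Moulin's theorem, so it does not cover such rules. We do not use it.

## 2 Preliminaries

There are $n\ge2$ agents with location profile $\mathbf x\in[0,1]^n$. The extreme locations are $\operatorname{lm}(\mathbf x)$ and $\operatorname{rm}(\mathbf x)$, and their average is $\operatorname{mid}(\mathbf x)$. A facility at $y\in[0,1]$ gives agent $i$ utility $u(y,x_i)=1-|y-x_i|$. A mechanism $f$ maps the reports and a prediction $\hat y\in[0,1]$ to a lottery on $[0,1]$.

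**Definition 2.1 (Envy Ratio).** The envy ratio of a location $y$ is
$$\operatorname{ER}(y,\mathbf x)=\frac{\max_i u(y,x_i)}{\min_i u(y,x_i)}.$$
It is $1$ if all agents coincide. Otherwise a zero denominator gives $\infty$. As in [5] and the analyses of [2], the envy ratio of a lottery $Y$ is $\mathbb E[\operatorname{ER}(Y,\mathbf x)]$. Its *approximation ratio* on $\mathbf x$ is this value divided by $\min_y\operatorname{ER}(y,\mathbf x)$.

**Definition 2.2 (Strategyproofness).** A mechanism is *strategyproof (in expectation)* if no agent can ever reduce her expected distance to the facility by misreporting. It is *universally strategyproof* if, for each prediction, it is a report-independent distribution over deterministic strategyproof mechanisms.

**Definition 2.3 (Consistency and Robustness).** A mechanism is *$\gamma$-consistent at $\hat y$* if $f(\mathbf x,\hat y)$ has approximation ratio at most $\gamma$ whenever $\operatorname{mid}(\mathbf x)=\hat y$. It is *$\beta$-robust at $\hat y$* if the ratio is at most $\beta$ for all $\mathbf x$. We omit "at $\hat y$" when the property holds for every prediction.

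Write $R_{a,b}(y)=\operatorname{ER}(y,(a,b))$. For $0\le a<1$,
$$R_{a,1}(y)=\begin{cases}1+\frac{1-a}{y}, & y\le a,\\[3pt] \max\left\{\frac{1+a}{y},\frac{1+a}{1+a-y}\right\}-1, & y\ge a.\end{cases}\tag{1}$$
If every agent is within distance $d$ of $y$, then $y$ has approximation ratio at most $\frac1{1-d}$. We use this fact without further comment.

**Lemma 2.4 ([5, Lemma 1] and [2, Lemma 3.1]).** The location $\operatorname{mid}(\mathbf x)$ minimizes the envy ratio. The approximation ratio of any lottery $Y$ on $\mathbf x$ is at most $\mathbb E[R_{\operatorname{lm}(\mathbf x),\operatorname{rm}(\mathbf x)}(Y)]$.

For lower bounds we fix $\hat y$ and put $F(a,b)=f((a,b,\dots,b),\hat y)$. On such a profile the optimal envy ratio is $1$, so the approximation ratio of $Y$ is $\mathbb E[R_{a,b}(Y)]$.

**Lemma 2.5 (cf. Lu et al. [6]).** If $f$ is strategyproof, then $F$ is a strategyproof two-agent mechanism.

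*Proof.* The condition for the first agent is inherited from $f$. For the second, move the $n-1$ agents from $b$ to $b'$ one at a time. No step decreases the expected distance from the facility to $b$. ∎

Our mechanisms obtain their incentive properties from a standard observation about choosing between two alternatives.

**Lemma 2.6.** Fix lotteries $P$ and $Q$. Consider the rule that selects $Q$ if some reported location strictly prefers $Q$ to $P$, and selects $P$ otherwise. This rule is anonymous and strategyproof.

*Proof.* A truthful agent who strictly prefers $Q$ obtains it. Any other agent weakly prefers $P$, and her misreport can only change the outcome from $P$ to $Q$. ∎

When $P$ and $Q$ are points $a<b$, this is the deterministic *threshold rule* $T_{a,b}$. It returns $b$ if $\operatorname{rm}(\mathbf x)>\frac{a+b}2$ and $a$ otherwise.

We describe all mechanisms for a prediction $p=\hat y\le\frac12$. Larger predictions are handled by reflecting the interval. If $p$ is correct, all agents lie in $[0,2p]$.

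## 3 Universally Strategyproof Mechanisms

A $1$-consistent mechanism must return $p$ on the profile $(0,2p)$. If it abandons the prediction on the profile $(0,1)$, it must do so without attracting an agent at $2p$. This calls for lotteries that put mass far to the right.

Call a pair $(z,w)$ *admissible* if $0<z\le\frac5{12}$, $0<w\le\frac13$ and $2z+w\le1$. The *balanced lottery* $L(z,w)$ returns $1-w$ with probability
$$q(z,w)=\frac{w(w+z)}{w^2+z},$$
and returns $z$ otherwise.

**Lemma 3.1.** For admissible $(z,w)$, the approximation ratio of $L(z,w)$ on every profile is at most
$$V(z,w)=\frac{1-w^2}{w^2+z}.$$
Equality holds on the profiles $(0,1)$ and $(z,1)$.

By convexity only six profiles need checking; see Appendix A.

> **Mechanism 1: Random Threshold Mechanism (RTM)**
>
> **Input:** profile $\mathbf x$ and prediction $p\le\frac12$.
> 1. If $p\ge\frac13$, return $p$.
> 2. If $\frac29\le p<\frac13$, run $T_{p,3p}$ with probability $q(p,1-3p)$, and return $p$ otherwise.
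> 3. If $p<\frac29$, run $T_{p,2/3}$.

Define
$$U(p)=\begin{cases}\dfrac{6p-9p^2}{9p^2-5p+1}, & \frac29\le p<\frac13,\\[8pt] \dfrac1p, & \frac13\le p\le\frac12.\end{cases}$$
With $\beta^*=\frac{12+6\sqrt{15}}{11}$ and $p^*=\frac{\sqrt{15}}3-1\approx0.291$, we have the identity
$$\beta^*(9p^2-5p+1)-(6p-9p^2)=9(\beta^*+1)(p-p^*)^2.$$
Hence the maximum of $U$ is $U(p^*)=\beta^*$.

**Theorem 3.2.** RTM is anonymous, universally strategyproof, $1$-consistent and $\beta^*$-robust. At each $p\in[\frac14,\frac12]$ it is $U(p)$-robust.

*Proof.* RTM is a distribution over constant rules and threshold rules, so Lemma 2.6 gives the first two properties.

**(Consistency).** The thresholds in Steps 2 and 3 are $2p$ and $\frac p2+\frac13\ge2p$. If the prediction is correct, no agent exceeds the threshold and the output is $p$.

**(Robustness).** Step 1 has ratio at most $\frac1p$. In Steps 2 and 3, suppose first that no agent exceeds the threshold. Then all agents are within $\frac13$ of the output $p$, and the ratio is at most $\frac32$.

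Otherwise, Step 3 returns $\frac23$ and has ratio at most $3$. Step 2 produces the lottery $L(p,1-3p)$, whose parameters are admissible. By Lemma 3.1 its ratio is at most $V(p,1-3p)=U(p)$. Finally, on $[\frac14,\frac13)$ we have
$$U(p)-3=\frac{3(4p-1)(1-3p)}{9p^2-5p+1}\ge0,$$
so $U(p)$ covers both cases there. ∎

**Theorem 3.3 (Optimality).** Let $p\in[\frac14,\frac12]$. If a universally strategyproof mechanism is $1$-consistent and $\beta$-robust at $p$, then $\beta\ge U(p)$. In particular, no universally strategyproof $1$-consistent mechanism has robustness below $\beta^*$.

*Proof.* Draw a deterministic mechanism from the distribution, and let $G$ be its two-agent version from Lemma 2.5. Since $R_{0,2p}(y)>1$ for $y\ne p$, we have $G(0,2p)=p$ almost surely.

Let $Y=G(0,1)$. The agent at $1$ could report $2p$, so $Y\ge p$. The agent at $2p$ could report $1$, so $|Y-2p|\ge p$. Thus, almost surely,
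$$Y=p\quad\text{or}\quad Y\ge3p.$$
Now let $Y'=G(p,1)$. The agent at $0$ could report $p$, so $Y'\ge Y$. The agent at $p$ could report $0$, so $|Y'-p|\le Y-p$. Therefore $Y'=Y$.

If $p>\frac13$, then $Y'=p$ and the ratio on $(p,1)$ is $\frac1p$. If $p=\frac13$, both possible values of $Y'$ give ratio $3$.

Suppose that $\frac14\le p<\frac13$, and let $\pi=\Pr[Y\ge3p]$. By (1), the profiles $(0,1)$ and $(p,1)$ give
$$\beta\ge(1-\pi)\frac{1-p}p+\pi\frac{3p}{1-3p},\qquad \beta\ge(1-\pi)\frac1p+\pi\frac{3p}{1-2p}.$$
The first bound is nondecreasing in $\pi$, since $\frac{1-p}p\le3\le\frac{3p}{1-3p}$. The second is nonincreasing, since $\frac{3p}{1-2p}\le3\le\frac1p$. By Lemma 3.1, both equal $U(p)$ at $\pi=q(p,1-3p)$. So one of them is at least $U(p)$ for every $\pi$. Taking $p=p^*$ proves the last claim. ∎

## 4 Mechanisms that Are Strategyproof in Expectation

### 4.1 The Veto Mechanism

Under strategyproofness in expectation, the fallback lottery needs to be unattractive to the agent at $2p$ only on average. This allows one lottery to serve all predictions $p\le\frac12$. For $\gamma\in[1,\frac43]$, put $m=2\gamma-1$ and define $w>0$, $z$ and $B(\gamma)$ by
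$$w^2+w=\frac m{m^2+3m+1},\qquad z=\frac{m-w}{m+2},\qquad B(\gamma)=V(z,w).\tag{2}$$

**Lemma 4.1.** For $\gamma\in[1,\frac43]$ and $B=B(\gamma)$, the following hold.

1. The pair $(z,w)$ is admissible, and $q(z,w)=\frac1{m+3}$.
2. We have $B>2$, and the mean $\mu$ of $L(z,w)$ lies in $[\frac1B,1-\frac1B]$.
3. We have $B\le1.06\cdot\frac{\gamma+5}{3\gamma-1}$. Moreover, $B(1)=\frac34(2+\sqrt5)<3.178$.

The proof is in Appendix B.1. The mechanism moves the prediction toward the center as far as consistency permits. If the resulting point is still too extreme, any agent may veto it in favor of the lottery.

> **Mechanism 2: $\gamma$-Veto Mechanism**
>
> **Input:** profile $\mathbf x$, prediction $p\le\frac12$ and parameter $\gamma\in[1,\frac43]$.
> 1. Compute $z$, $w$ and $B$ from (2), and set $h=\min\{\frac{\gamma-1+2p}{\gamma+1},\frac12\}$.
> 2. If $h\ge\frac1B$, return $h$.
> 3. Otherwise, if some agent strictly prefers $L(z,w)$ to $h$, return $L(z,w)$.
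> 4. Otherwise, return $h$.

**Theorem 4.2.** For $\gamma\in[1,\frac43]$, the $\gamma$-Veto Mechanism is anonymous, strategyproof in expectation, $\gamma$-consistent and $B(\gamma)$-robust.

*Proof.* The first two properties follow from Lemma 2.6. Let $\varphi(x)=\mathbb E|Y-x|$ for $Y\sim L(z,w)$, and let $q=\frac1{m+3}$.

**(Consistency).** Suppose that the prediction is correct. We first show that nobody vetoes. If Step 3 is reached, then $h<\frac1B<\frac12$. Hence $h=\frac{\gamma-1+2p}{\gamma+1}$ and $h\le\mu$. For $x\in[0,2p]$ we have $\varphi(x)\ge\mu-x\ge h-x$, and also
$$\varphi(x)\ge(1-q)(x-z)+q(1-w-x)=\frac{(m+1)x-(m-1)}{m+3}=x-\frac{\gamma-1+x}{\gamma+1}\ge x-h.$$
So $\varphi(x)\ge|x-h|$, and the output is $h$.

The extreme agents are at $p\pm t$ for some $t\le p$. The shift $\delta=h-p$ satisfies $0\le\delta\le(1-p)\frac{\gamma-1}{\gamma+1}$. By Lemma 2.4, the ratio is at most
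$$\frac{1-t+\delta}{1-t-\delta}\le\frac{1-p+\delta}{1-p-\delta}\le\gamma.\tag{3}$$

**(Robustness).** Step 2 has ratio at most $\frac1h\le B$. Step 3 has ratio at most $B$ by Lemma 3.1. In Step 4, convexity of $\varphi$ shows that every agent satisfies
$$|x_i-h|\le\varphi(x_i)\le\max\{\mu,1-\mu\}\le1-\tfrac1B.$$
The ratio is again at most $B$. ∎

### 4.2 Lower Bounds

We first show that a small expected envy ratio keeps the facility close to the midpoint. This needs some care, because $R_{0,s}$ is not convex.

**Lemma 4.3.** Let $0<s<1$ and $\rho\ge1$ satisfy
$$\frac\rho{\rho+1}\le\sqrt{\frac s{2-s}}.\tag{4}$$
If $\mathbb E[R_{0,s}(Y)]\le\rho$, then $\mathbb E|Y-\frac s2|\le1-\frac s2-\frac{2-s}{\rho+1}$.

*Proof.* Let $t=1-\frac s2-|y-\frac s2|$ be the smaller of the two utilities. If $y\le s$, then $R_{0,s}(y)=\frac{2-s}t-1$. If $y>s$, then $R_{0,s}(y)=1+\frac st$. By the AM–GM inequality and (4),
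$$R_{0,s}(y)+\frac{(\rho+1)^2}{2-s}\,t\ \ge\ \min\left\{2\rho+1,\ 1+2(\rho+1)\sqrt{\tfrac s{2-s}}\right\}=2\rho+1.$$
Taking expectations gives $\mathbb E[t]\ge\frac{2-s}{\rho+1}$, which is the claim. ∎

Condition (4) holds in the two cases we need:

- $s=\frac23$ and $\rho\le1+\sqrt2$;
- $s\ge\frac12$ and $\rho\le\frac43$, since $\frac47<\frac1{\sqrt3}$.

Strategyproofness carries this information to profiles on which the prediction is wrong.

**Lemma 4.4.** Let $f$ be strategyproof and $\gamma$-consistent at $\hat y=\frac s2$, where $0<s<1$ and (4) holds for $\rho=\gamma$. For every $a\in[0,\frac s2]$, the location $Y_a\sim F(a,1)$ satisfies
$$\mathbb E|Y_a-s|\ge D:=\frac{2-s}{\gamma+1}-(1-s).$$

*Proof.* Let $Y\sim F(0,s)$ and $Y'\sim F(a,s)$. On the profile $(a,s)$, the first agent could report $0$. Hence
$$\mathbb E|Y'-a|\le\mathbb E|Y-a|\le\tfrac s2-a+\mathbb E|Y-\tfrac s2|.$$
The second agent could report $1$. Hence
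$$\mathbb E|Y_a-s|\ge\mathbb E|Y'-s|\ge s-a-\mathbb E|Y'-a|\ge\tfrac s2-\mathbb E|Y-\tfrac s2|.$$
The prediction is correct on $(0,s)$, so Lemma 4.3 applies to $Y$ and completes the proof. ∎

Both $Y_0$ and $Y_a$ must therefore stay away from $s$. The cheap way to do this is to go left on $(0,1)$ and right on $(a,1)$. But the agent at $a$ would then gain by reporting $0$. Appendix B.2 turns this conflict into the following bound.

**Lemma 4.5.** Let $f$ be strategyproof, $\gamma$-consistent and $\beta$-robust, with $\gamma\in[1,\frac43]$. Put $\tau=\frac12-\frac1{\gamma+1}$. Then
$$\beta\ge\max\{3.101-20\tau,\ 2.973-13\tau\}.$$

**Theorem 4.6 (Lower Bound).** Every mechanism that is strategyproof in expectation, $\gamma$-consistent and $\beta$-robust satisfies
$$\frac1{\gamma+1}+\frac1{\beta+1}\le\frac34,\qquad\text{that is,}\qquad\beta\ge\frac{\gamma+5}{3\gamma-1}.$$
If $\gamma=1$, then $\beta\ge3.101$.

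*Proof.* The last claim is Lemma 4.5 with $\tau=0$. For the first, we may assume $\gamma\le\beta$, since a $\beta$-robust mechanism is $\beta$-consistent.

**Case 1: $\beta\le1+\sqrt2$.** Take $\hat y=\frac13$ and $Y\sim F(\frac13,1)$. Apply Lemma 4.4 with $s=\frac23$ and $a=\frac13$. Apply Lemma 4.3 to $1-Y$ with $s=\frac23$ and $\rho=\beta$. Together they give
$$\frac4{3(\gamma+1)}-\frac13\ \le\ \mathbb E\left|Y-\tfrac23\right|\ \le\ \frac23-\frac4{3(\beta+1)},$$
which rearranges to the claim.

**Case 2: $\beta>1+\sqrt2$.** With $\tau=\frac12-\frac1{\gamma+1}$, we must show that $\beta\ge H(\tau):=\frac1{1/4+\tau}-1$. The function $H$ is convex and decreasing, with
$$H(0)=3,\qquad H(0.015)<2.774,\qquad H(0.043)<2.413.$$
If $\tau\ge0.043$, then $H(\tau)<1+\sqrt2<\beta$.

Otherwise $\gamma<\frac43$, and Lemma 4.5 applies. Its first linear bound equals $3.101$ at $\tau=0$ and $2.801$ at $\tau=0.015$. Its second equals $2.778$ at $\tau=0.015$ and $2.414$ at $\tau=0.043$. By convexity, they exceed $H$ on $[0,0.015]$ and $[0.015,0.043]$, respectively. ∎

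By Lemma 4.1 and Theorems 4.2 and 4.6, the $\gamma$-Veto Mechanism is within a factor $1.06$ of optimal for all $\gamma\in[1,\frac43]$. Also $B(1)<\beta^*$, so by Theorem 3.3 universal strategyproofness has a strictly positive cost under perfect consistency.

### 4.3 The Exact Trade-off at Bias One Quarter

The guarantees of BAM in [2] are stated separately for each bias, and its consistency is worst at bias $\frac14$. At this bias our bounds meet.

**Theorem 4.7.** Let $\gamma\in[1,\frac54]$. Among mechanisms that are strategyproof in expectation and $\gamma$-consistent at $\hat y=\frac14$, the smallest robustness at $\hat y=\frac14$ is $\frac3{2\gamma-1}$. A universally strategyproof mechanism attains it.

*Proof.* Put $h=\frac{2\gamma-1}{2\gamma+2}\in[\frac14,\frac13]$, so that $\frac1h-1=\frac3{2\gamma-1}\ge2$.

**(Lower bound).** Lemma 4.4 with $s=\frac12$ and $a=0$ gives $\mathbb E|Y_0-\frac12|\ge\frac12-h$. Since $R_{0,1}(y)=(\frac12-|y-\frac12|)^{-1}-1$, Jensen's inequality yields $\mathbb E[R_{0,1}(Y_0)]\ge\frac1h-1$.

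**(Upper bound).** Run $T_{h,1-h}$ with probability $q(h,h)$, and return $h$ otherwise. If all agents lie in $[0,\frac12]$, the output is $h$. Its ratio is at most $\frac32$, and at most $\gamma$ for a correct prediction by (3). On all other profiles the output is $L(h,h)$. By Lemma 3.1, its ratio is at most $V(h,h)=\frac1h-1$. ∎

### 4.4 Mechanisms that Ignore the Reports

Finally, we show that the reports are needed to keep the robustness bounded as $\gamma\to1$.

**Proposition 4.8.** Let $0<\varepsilon\le\frac1{16}$. Among $(1+\varepsilon)$-consistent mechanisms whose lottery depends only on the prediction, the optimal robustness lies between
$$\frac1{2\varepsilon}-1\qquad\text{and}\qquad\frac1{2\varepsilon(1-\sqrt\varepsilon)}+\frac1{\sqrt\varepsilon}.$$

*Proof.* **(Lower bound).** Let $Y$ be the output for $p=\varepsilon$, and let $\Delta=\min\{|Y-p|,p\}$. The utilities of agents at $0$ and $2p$ differ by $2\Delta$, so $R_{0,2p}(Y)\ge1+2\Delta$. Consistency gives $\mathbb E[\Delta]\le\frac\varepsilon2$. Moreover,
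$$R_{0,1}(Y)+1\ge\frac1Y\ge\frac{\max\{0,2p-Y\}}{p^2}\ge\frac{p-\Delta}{p^2}.$$
Taking expectations gives $\beta+1\ge\frac1{2\varepsilon}$.

**(Upper bound).** If $p\ge2\varepsilon$, return $p$, which has ratio at most $\frac1{2\varepsilon}$. Otherwise put $b=\sqrt\varepsilon$ and $k=\frac{\varepsilon(1-b)}2$. Return $b$ with probability $q=k/\max\{k,p\}$, and $p$ otherwise.

For a correct prediction all agents lie in $[0,2p]\subseteq[0,b]$, so the ratio is at most $1+q\frac{2p}{1-b}\le1+\varepsilon$. On any profile, the outcome $b$ contributes at most $\frac1b$ to the ratio. The outcome $p$ occurs only if $p>k$, and it contributes at most $\frac1p(1-\frac kp)\le\frac1{4k}$. ∎

## 5 Conclusion and Discussion

We have determined the randomized trade-off between consistency and robustness to within $6\%$ for $\gamma\le\frac43$. The answer is exact for universally strategyproof mechanisms at $\gamma=1$, and for both incentive notions at bias $\frac14$ with $\gamma\le\frac54$.

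For each prediction $p$, our lower bounds invoke consistency only on the profile $(0,2p,\dots,2p)$. They therefore remain valid when the mechanism receives a prediction of the entire profile.

Two gaps remain. For strategyproofness in expectation, we have not found the exact robustness at $\gamma=1$, which lies in $[3.101,3.178]$. For $\gamma>\frac43$, Theorem 4.6 still applies, but we have no comparably close mechanism.

## A Omitted Proofs for Section 3

### A.1 Proof of Lemma 3.1

Put $v=z+w$ and $S=w^2+z$. Admissibility gives $v\le1-z$. It also gives $v\le1-w$, because $z+2w\le\frac12+\frac{3w}2\le1$. The lottery $Y$ returns $z$ with probability $z(1-w)/S$, and $1-w$ with probability $wv/S$.

By Lemma 2.4 it suffices to bound $\mathbb E[R_{a,b}(Y)]$ for $a,b\in[0,1]$. Fix $b$ and an outcome $y$. On each of the intervals $[0,z]$, $[z,1-w]$ and $[1-w,1]$, the utility $u(y,a)$ is a positive affine function of $a$. Hence
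$$R_{a,b}(y)=\max\left\{\frac{u(y,a)}{u(y,b)},\frac{u(y,b)}{u(y,a)}\right\}$$
is convex in $a$ on each interval, and so is its expectation. The same holds for $b$. We may therefore assume $a,b\in\{0,z,1-w,1\}$.

These four locations have utilities $(1-z,\,1,\,v,\,z)$ under the outcome $z$. Under the outcome $1-w$ they have utilities $(w,\,v,\,1,\,1-w)$. We obtain the following values, and must show that each is at most $1-w^2$.

| $(a,b)$ | $S\cdot\mathbb E[R_{a,b}(Y)]$ |
|---|---|
| $(0,1)$ | $(1-w)(1-z)+v(1-w)=1-w^2$ |
| $(z,1)$ | $(1-w)+w(1-w)=1-w^2$ |
| $(z,1-w)$ | $S/v$ |
| $(1-w,1)$ | $(1-w)v+wv/(1-w)$ |
| $(0,1-w)$ | $z(1-w)(1-z)/v+v$ |
| $(0,z)$ | $z(1-w)/(1-z)+v^2$ |

The first two rows give the claimed equalities.

**Profile $(z,1-w)$.** We have $S/v=1-w(1-w)/v\le1-w\le1-w^2$.

**Profile $(1-w,1)$.** The value is at most $(1-w)^2+w\le1-w^2$, as $w\le\frac12$.

**Profile $(0,1-w)$.** Subtracting the value from $1-w^2$ leaves
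$$\frac wv\,(1-v-w^2-wz-z^2).$$
With $M=\max\{w,z\}$, this is nonnegative because
$$w^2+wz+z^2\le M(w+z+\min\{w,z\})\le M\le1-v.$$

**Profile $(0,z)$.** We need
$$g(z,w):=\frac{z(1-w)}{1-z}+(z+w)^2+w^2\le1.$$
Since $g$ increases in $z$, we may take $z=\min\{\frac5{12},\frac{1-w}2\}$. On $[0,\frac16]$, the function $g(\frac5{12},w)$ is convex in $w$. On $[\frac16,\frac13]$, so is
$$g\left(\tfrac{1-w}2,w\right)=\frac{(1-w)^2}{1+w}+\frac{(1+w)^2}4+w^2.$$
The values at $w=0,\frac16,\frac13$ are $\frac57+\frac{25}{144}$, $\frac{25}{42}+\frac{53}{144}$ and $\frac89$. All are below $1$. ∎

## B Omitted Proofs for Section 4

### B.1 Proof of Lemma 4.1

Put $K=m^2+3m+1$. On $m\in[1,\frac53]$, the quantity $m/K$ decreases from $\frac15$ to $\frac{15}{79}$. Hence $0.16<w<0.171$, and $0<z<0.411$. For $m\ge\frac32$ we have $m/K\le\frac6{31}<\frac7{36}$, so $w<\frac16$.

**Part 1.** These bounds imply admissibility. For $q=q(z,w)$,
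$$\frac q{1-q}=\frac{w(w+z)}{z(1-w)}=\frac{w(m+(m+1)w)}{(m-w)(1-w)}.$$
This equals $\frac1{m+2}$, because
$$(m+2)\,w\,(m+(m+1)w)-(m-w)(1-w)=K(w^2+w)-m=0.$$
Thus $q=\frac1{m+3}$.

**Part 2.** Since $w^2<0.03$, we have $\frac1B<\frac{0.441}{0.97}<0.46$. Also $\mu=\frac{m+1-2w}{m+3}<0.51$, so $\mu<1-\frac1B$. Finally,
$$\mu-z=q(1-w-z)>\tfrac3{14}\cdot0.418>0.08,\qquad\frac1B-z=\frac{w^2(1+z)}{1-w^2}<0.05,$$
so $\mu>\frac1B$.

**Part 3.** The equality on $(0,1)$ in Lemma 3.1 gives $B+1=\frac{1-q}z+\frac qw$. From (2),
$$\frac1w=\frac{K(1+w)}m,\qquad(m-w)(m+1+w)=\frac{m^2(m+2)^2}K.$$
Substituting, we get $B=B_w(m)$, where
$$B_\omega(m)=\frac{K\,\ell}{m^2(m+3)}-1,\qquad\ell=(2+\omega)m+1+\omega.$$
For $m=1$ we have $w=\frac12(\frac3{\sqrt5}-1)$, and so $B(1)=\frac34(2+\sqrt5)$.

Since $\frac{\gamma+5}{3\gamma-1}=\frac{m+11}{3m+1}$, it remains to show that $(3m+1)B\le1.06\,(m+11)$. As $B_\omega$ increases in $\omega$, we may replace $w$ by $\omega=0.171$ on $[1,\frac32]$, and by $\omega=\frac16$ on $[\frac32,\frac53]$. For fixed $\omega$,
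$$(3m+1)B_\omega(m)=\frac{(3m+1)\ell}m+\left(3+\frac1m\right)\cdot\frac\ell m\cdot\frac1{m+3}-(3m+1).$$
The first term is affine plus a positive multiple of $\frac1m$. The second is a product of positive, decreasing, convex functions. The expression is therefore convex in $m$, and it suffices to check the endpoints.

| $m$ | $B_\omega(m)$ is at most | $1.06\cdot\frac{m+11}{3m+1}$ is at least |
|---|---|---|
| $1$ | $3.178$ | $3.180$ |
| $3/2$ (both values of $\omega$) | $2.390$ | $2.409$ |
| $5/3$ | $2.236$ | $2.237$ |

This proves the lemma. ∎

### B.2 Proof of Lemma 4.5

We use two sets of parameters.

| Set | $s$ | $a$ | $\lambda$ | $\theta$ | $\kappa$ | $\nu$ | $c_0$ | $c_1$ |
|---|---|---|---|---|---|---|---|---|
| I | $0.55$ | $0.25$ | $16.2$ | $3.24$ | $11.5$ | $2.95$ | $-1.902$ | $0.4375$ |
| II | $0.6$ | $0.3$ | $12$ | $6$ | $8.5$ | $5/3$ | $-1.515$ | $0.67$ |

For each set, we claim that all $y\in[0,1]$ satisfy
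$$R_{0,1}(y)-\lambda|y-s|-\theta|y-a|\ge c_0,\tag{5}$$
$$R_{a,1}(y)-\kappa|y-s|+\nu|y-a|\ge c_1.\tag{6}$$

On $(0,a]$, the left side of (6) has derivative $-\frac{1-a}{y^2}+\kappa-\nu$. This is negative, because $\kappa-\nu<\frac{1-a}{a^2}$ in both sets. So it suffices to prove (6) for $y\ge a$.

By (1), we may use the following bounds.

- For $y\le s$: $R_{0,1}(y)\ge\frac1y-1$, and $R_{a,1}(y)\ge\frac{1+a}y-1$ if $y\ge a$.
- For $y\ge s$: $R_{0,1}(y)\ge\frac1{1-y}-1$ and $R_{a,1}(y)\ge\frac{1+a}{1+a-y}-1$.

In each range, the resulting expression is a constant plus $A/t+Ct$, where $A,C>0$ and $t$ is $y$, $1-y$ or $1+a-y$. The inequality $A/t+Ct\ge2\sqrt{AC}$ gives the next table, with values rounded down.

| Range | Lower bound on the left side | Set I | Set II |
|---|---|---|---|
| (5), $y\le a$ | $2\sqrt{\lambda+\theta}-1-\lambda s-\theta a$ | $-1.9019$ | $-1.5148$ |
| (5), $a\le y\le s$ | $2\sqrt{\lambda-\theta}-1-\lambda s+\theta a$ | $-1.9$ | $-1.5011$ |
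| (5), $y\ge s$ | $2\sqrt{\lambda+\theta}-1-\lambda(1-s)-\theta(1-a)$ | $-1.9019$ | $-1.5148$ |
| (6), $a\le y\le s$ | $2\sqrt{(1+a)(\kappa+\nu)}-1-\kappa s-\nu a$ | $0.4375$ | $0.6709$ |
| (6), $y\ge s$ | $2\sqrt{(1+a)(\kappa-\nu)}-1-\kappa(1+a-s)+\nu$ | $0.4383$ | $0.6776$ |

The entry $0.4375$ is exact, since $1.25\cdot14.45=4.25^2$. This proves (5) and (6).

Now take $\hat y=\frac s2$, and let $Y_0\sim F(0,1)$ and $Y_a\sim F(a,1)$. In both sets $s\ge\frac12$ and $a\le\frac s2$, so Lemma 4.4 applies to $Y_0$ and $Y_a$. Taking expectations in (5) and (6), we obtain
$$\beta\ge c_0+\lambda D+\theta\,\mathbb E|Y_0-a|,\qquad\beta\ge c_1+\kappa D-\nu\,\mathbb E|Y_a-a|.$$
The agent at $a$ could report $0$, so $\mathbb E|Y_a-a|\le\mathbb E|Y_0-a|$. Adding $\nu$ times the first inequality to $\theta$ times the second therefore gives
$$(\theta+\nu)\beta\ge\nu c_0+\theta c_1+(\nu\lambda+\theta\kappa)D.$$

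For Set I, $D=0.275-1.45\tau$. Then $6.19\,\beta\ge19.19535-123.3225\,\tau$, so $\beta\ge3.101-20\tau$.

For Set II, $D=0.3-1.4\tau$. Then $\frac{23}3\beta\ge22.795-99.4\,\tau$, so $\beta\ge2.973-13\tau$. ∎
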